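# On Collusion-Free Teaching and Randomized Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider machine teaching with size functions on concepts and on examples, under the condition that teacher and learner do not collude. The mistakes of a deterministic online learner are known to form valid witnesses. We prove a counterpart for randomized learners. Every such learner yields one deterministic collusion-free teacher whose witness for each concept is no larger than the learner's expected loss on that concept, plus a term sublinear in the size of the concept. In particular, the no-clash teaching dimension of a finite class $C$ is at most its randomized Littlestone dimension plus $o(\log|C|)$. Teachers based on an ordering of the concepts can miss this bound by a factor of two. The theorem also covers countably infinite classes, where $\ell/2+o(\ell)$ examples suffice for a concept with an $\ell$-bit description. The proof combines Ramsey's theorem with a teacher for the hypercube built from the Mann–Kendall statistic.

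## 1 Introduction

In *machine teaching* a concept class $C$ is a binary matrix with one row per concept and one column per element of a domain $X$. A teacher $T$ gives each concept $c$ a finite set $T(c)$ of correctly labelled examples, its *witness*, from which a learner must recover $c$. One wants witnesses of small cardinality or, when examples have different sizes, of small *teaching size* [19].

Models of teaching differ in the teachers they admit. In the classical model [10] a witness must exclude all other concepts. In recursive teaching [20], preference-based teaching [9] and the model of [19], it need only exclude the concepts on one side of $c$ in some ordering. The Greedy algorithm of [7] only guarantees that distinct concepts get distinct witnesses.

To compare Greedy with the other models, Håvardstun, Kratochvíl, Sunde and Telle [13] studied the $k\times n$ matrix $H_{n,k}$ whose rows are $0,\dots,k-1$ written in binary. They proved that, for every $q$, no matrix with $k$ distinct rows and $n$ columns realizes fewer witnesses of cardinality $q$. This extends the edge isoperimetric theorem for the hypercube. Their motivating model has size functions on both concepts and examples. We keep these two size functions and ask what can be achieved without collusion.

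Goldman and Mathias [11] call teaching *collusion-free* if further correct examples never make the learner abandon the target. Kirkpatrick, Simon and Zilles [14] showed that a teacher has such a learner exactly when it is *non-clashing*, meaning that no two concepts are both consistent with the union of their witnesses. The least possible maximum cardinality of a witness is the no-clash teaching dimension $\mathrm{NCTD}(C)$. They also showed that it equals $\lceil n/2\rceil$ for $\{0,1\}^n$. Hanneke and Shaeiri [12] recently proved that it can be quadratic in the VC dimension.

A general upper bound comes from online learning. Show the columns in a fixed order to a deterministic learner, and let $T(c)$ be the set of columns where it errs on $c$. At the first column where two concepts differ it errs on one of them, so $T$ is non-clashing. Hence $\mathrm{NCTD}(C)$ is at most the Littlestone dimension [15], a bound that holds even for recursive teaching [6].

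Randomized learners can do up to twice as well. Their optimal expected number of mistakes is the *randomized Littlestone dimension* $\mathrm{RL}(C)$ of Filmus, Hanneke, Mehalel and Moran [8]. The argument above does not apply to them. If the random choices are fixed in advance, then some concept of $\{0,1\}^n$ causes $n$ mistakes, although $\mathrm{RL}=n/2$. If each concept selects its own favourable random choices, then the witnesses can clash.

We show that a single non-clashing teacher can nevertheless match any randomized learner on all concepts at once, up to a term sublinear in the size of the concept. We give applications to infinite classes, to concepts with exceptions, and to the extremal role of $H_{n,k}$ for teaching size.

Section 2 states the theorem and these applications. Section 3 reduces the theorem to a statement about a single step of the construction, and Section 4 proves that statement. The applications are derived in Section 5.

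## 2 Statement of the main theorem

Logarithms are binary. Let $X$ be any set and let $C\subseteq\{0,1\}^X$ be nonempty and finite or countable. We fix two size functions:

- *Example sizes* $\sigma:X\to[0,1]$. For finite $Q\subseteq X$ we write $\sigma(Q)=\sum_{x\in Q}\sigma(x)$.
- *Concept sizes* $\ell:C\to[0,\infty)$ with $\sum_{c\in C}2^{-\ell(c)}\le1$. These can be the lengths in a prefix-free description language, or $\ell\equiv\log|C|$ when $C$ is finite.

The labels in $T(c)$ are determined by $c$, so we regard $T(c)$ as a finite subset of $X$. Then $T$ is non-clashing if any two distinct concepts $c,c'$ differ somewhere on $T(c)\cup T(c')$.

A *randomized online learner* sees a history of labelled examples and a new column, and states its probability of predicting 1. If it states $p_1,\dots,p_t$ along the history $\pi=((x_1,y_1),\dots,(x_t,y_t))$, its expected loss is

$$L(\pi)=\sum_{i=1}^t\sigma(x_i)\,|p_i-y_i|.$$

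Its *mistake bound* $b(c)$ is the supremum of $L(\pi)$ over all histories consistent with $c$. We assume that $b(c)$ is finite for each $c\in C$.

**Theorem 2.1.** *There is a function $g$ with $g(t)=o(t)$ such that the following holds. For all $C,\sigma,\ell$ as above and every randomized online learner with mistake bound $b$, there is a non-clashing teacher $T$ for $C$ with*

$$\sigma(T(c))\le b(c)+g(\ell(c))\qquad\text{for every }c\in C.$$

The function $g$ does not depend on the class, the size functions or the learner. In the first three corollaries all examples have size 1. We write $C^j$ for the product of $j$ copies of $C$ on disjoint domains.

**Corollary 2.2.** *Every finite class satisfies $\mathrm{NCTD}(C)\le\mathrm{RL}(C)+g(\log|C|)$ and $\limsup_{j\to\infty}\mathrm{NCTD}(C^j)/j\le\mathrm{RL}(C)$.*

**Corollary 2.3.** *Every countable class with concept sizes $\ell$ has a non-clashing teacher with $|T(c)|\le\ell(c)/2+g(\ell(c))$ for all $c$.*

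**Corollary 2.4.** *Let $C\subseteq\{0,1\}^n$ have $k$ concepts, let $r\le n/2$ be a nonnegative integer, and let $C_r$ consist of all words within Hamming distance $r$ of a member of $C$. Then*

$$r-\tfrac12\sqrt n\ \le\ \mathrm{NCTD}(C_r)\ \le\ r+\sqrt{(n/2)\ln k}+g(n).$$

*In particular, $\mathrm{NCTD}(C_r)=r\pm o(n)$ whenever $k=2^{o(n)}$.*

Thus each exception to a concept costs one example. A teacher based on an ordering may need two. If $C$ has two concepts at distance $2r$, then $C_r$ contains a cube of dimension $2r$, whose least preferred vertex must exclude all its $2r$ neighbours.

**Corollary 2.5.** *Let the columns have sizes $1\ge\sigma_1\ge\dots\ge\sigma_n\ge0$, let $1\le k\le2^n$, and put $W=\sigma_1+\dots+\sigma_{\lfloor\log k\rfloor}$. Every class of $k$ concepts has a non-clashing teacher whose witnesses have size at most $(W+1)/2+g(\log k)$. For $H_{n,k}$, written with the least significant bit first, every non-clashing teacher uses a witness of size at least $W/2$.*

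The proof of Theorem 2.1 has the following structure.

```
Lemma 4.1 -> Lemma 4.2 ---------------+
                                      +-> Thm 3.1 -> Lemmas 3.2, 3.3 -> Thm 2.1
Lemma 4.3 -> Lemma 4.4 -> Lemma 4.5 --+
```

## 3 A sufficient condition

Fix $C,\sigma,\ell$ and the learner. For a nonempty subclass $S\subseteq C$ define

$$G(S)=\sup\{L(\pi):\pi\text{ is consistent with every }c\in S\},$$

$$\mu(S)=\sum_{c\in S}2^{-\ell(c)},\qquad I(S)=-\log\mu(S).$$

Put $\mu(\emptyset)=0$ and $G(\emptyset)=I(\emptyset)=\infty$. Both $G$ and $I$ are nonnegative, and neither decreases when $S$ shrinks. For $c\in S$ we have $G(S)\le b(c)$ and $I(S)\le\ell(c)$.

Write $S[x=y]=\{c\in S:c(x)=y\}$. For every column $x$,

$$G(S[x=0])+G(S[x=1])\ge2G(S)+\sigma(x).\tag{1}$$

This is clear if one of the two subclasses is empty. Otherwise, take a history $\pi$ consistent with all of $S$. Its extensions by $(x,0)$ and $(x,1)$ are consistent with the respective subclasses, and their losses add up to $2L(\pi)+\sigma(x)$. Taking the supremum over $\pi$ gives (1).

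Two columns $x,x'$ are *distinct on $S$* if $c(x)\ne c(x')$ for some $c\in S$. In this section we derive Theorem 2.1 from the following statement, which is proved in Section 4.

**Theorem 3.1.** *For every $\varepsilon\in(0,1]$ there is an integer $N$, depending only on $\varepsilon$, with this property. If a subclass $S$ has more than $N$ distinct columns, then there is a nonempty family of disjoint nonempty subclasses $S_i\subseteq S$, with sets $Q_i\subseteq X$ of cardinality at most $N$, such that:*

*(a) If $c\in S_i$ and $c'\in S_j$ with $i\ne j$, then $c$ and $c'$ differ on $Q_i\cup Q_j$. If $c\in S_i$ and $c'\in S\setminus\bigcup_jS_j$, then they differ on $Q_i$.*

*(b) For each $i$ we have $I(S_i)\ge I(S)+1$ and*

$$\sigma(Q_i)\le G(S_i)-G(S)+\varepsilon\,\big(I(S_i)-I(S)\big).$$

**Lemma 3.2.** *Assume Theorem 3.1, and let $\varepsilon,N$ be as there. Every nonempty subclass $S$ has a family $(S_i,Q_i)$ as in that theorem, now possibly empty or infinite, whose remainder $S\setminus\bigcup_iS_i$ has at most $N$ distinct columns.*

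*Proof.* Apply Theorem 3.1, delete the subclasses it provides, and repeat while the remainder has more than $N$ distinct columns. For infinite $S$ continue transfinitely, taking the intersection of the remainders at limit stages. Each application deletes a concept, so the process stops.

When $S_i$ is deleted, $Q_i$ separates each of its members from every concept that survives that application. This gives (a) for the whole family. If $S_i$ is deleted from the remainder $S'$, then (b) holds with $S'$ in place of $S$. Since $G(S')\ge G(S)$ and $I(S')\ge I(S)$, it also holds for $S$. ∎

**Lemma 3.3.** *Theorem 3.1 implies Theorem 2.1.*

*Proof.* Let $N_j$ be the integer for $\varepsilon=1/j$, and define

$$\kappa(t)=\max\big(\{1\}\cup\{j: 1\le j\le t,\ N_j\le\sqrt t\}\big).$$

Then $\kappa$ is nondecreasing and tends to infinity, and $N_{\kappa(t)}\le N_1+\sqrt t$.

Apply Lemma 3.2 to $C$, and then recursively to every part $S_i$ produced. At a subclass $S$ use $\varepsilon=1/\kappa(I(S))$. In the remainder of $S$ choose one representative of each distinct column.

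A concept $c$ passes through a chain $C=S^0\supset S^1\supset\cdots$. The numbers $t_i=I(S^i)$ grow by at least 1 in each step and never exceed $\ell(c)$. So the chain ends at some $S^e$, with $c$ in the remainder of $S^e$. Let $Q^i$ be the set attached to the step from $S^i$ to $S^{i+1}$. Define $T(c)$ as the union of $Q^0,\dots,Q^{e-1}$ and the representatives of that remainder.

To see that $T$ is non-clashing, take $c\ne c'$ and let $S$ be the last common member of their chains. If both lie in the remainder of $S$, they differ on a representative. Otherwise they differ on $T(c)\cup T(c')$ by (a).

Now write $\ell=\ell(c)$. The increments $G(S^{i+1})-G(S^i)$ are nonnegative and sum to at most $b(c)$. By (b) and the bound on $|Q^i|$, the size $\sigma(Q^i)$ exceeds the corresponding increment by at most

$$\min\Big\{\frac{t_{i+1}-t_i}{\kappa(t_i)},\ N_1+\sqrt\ell\Big\}.$$

The steps with $t_{i+1}\le\sqrt\ell$ have total excess at most $\sqrt\ell$. Those with $t_i\ge\sqrt\ell$ have total excess at most $\ell/\kappa(\sqrt\ell)$. At most one step is of neither kind. Finally, the representatives have total size at most $N_1+\sqrt\ell$. So the theorem holds with

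$$g(t)=\frac{t}{\kappa(\sqrt t)}+3\sqrt t+2N_1=o(t).\qquad∎$$

## 4 Proving Theorem 3.1

Fix an integer $u\ge2$ and put $m=u^3$. For $z\in\{0,1\}^m$, let $w(z)$ be the smaller of its number of zeros and its number of ones, and let $v(z)=\min\{w(z),u^2\}$.

We first show that every word $z$ can be taught with about $w(z)$ examples. We then find $m$ columns on which every pattern $z$ raises $G$ enough to pay for these examples.

The bound $w(z)+O(\sqrt m)$ is known for randomized prediction of a binary sequence [4] and for hat guessing [1], where clashes play no role. Our teacher views $z$ as a walk and reveals the steps that move towards a certain level. The difficulty lies in the steps that start at this level, since there may be too many to reveal. We handle them by letting the level depend on the whole word, through the trend statistic of Mann and Kendall [16].

**Lemma 4.1.** *There is a non-clashing teacher $A$ for $\{0,1\}^m$ with $|A(z)|\le w(z)+3u^2$ for all $z$.*

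*Proof.* Put $s_0=0$ and $s_i=s_{i-1}+2z_i-1$. Define

$$\tau(z)=\sum_{0\le i<j\le m}\operatorname{sign}(s_j-s_i),\qquad\lambda(z)=\Big\lfloor\frac{\tau(z)}{u^4}\Big\rfloor,\qquad d_i(z)=s_i-\lambda(z),$$

with $\operatorname{sign}(0)=0$. Since $|\tau(z)|\le m^2=u^6$, we have $|\lambda(z)|\le u^2$.

Call a position $i\in\{1,\dots,m\}$ *inward* if $|d_i|<|d_{i-1}|$, and a *tie* if $d_{i-1}=0$. Let $A(z)$ consist of all inward positions, the first $u^2$ ties and the last $u^2$ ties. If there are fewer than $2u^2$ ties, take all of them.

Each step changes $|d_i|$ by exactly one. So the number of inward positions is

$$\frac{m+|\lambda|-|s_m-\lambda|}{2}\le\frac{m-|s_m|}{2}+|\lambda|\le w(z)+u^2,$$

which proves the bound on $|A(z)|$.

Changing $z_t$ from 0 to 1 adds 2 to $s_j-s_i$ when $i<t\le j$ and leaves the other differences unchanged. Hence $\tau$ and $\lambda$ are nondecreasing in every coordinate. Moreover:

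$(*)$ If $z_t=0$ and $t$ is a tie of $z$ outside $A(z)$, then changing $z_t$ to 1 strictly increases $\lambda$.

Indeed, there are at least $u^2$ ties before $t$ and at least $u^2$ ties after $t$. They give $u^4$ pairs $i<t\le j$ with $s_i=s_j=\lambda(z)$. For each such pair the sign changes from 0 to 1, so $\tau$ grows by at least $u^4$.

Suppose now that two distinct words $y,z$ agree on $A(y)\cup A(z)$. A position $i$ where they differ is inward for neither. So the word with a 1 at $i$ has $d_{i-1}\ge0$, and the word with a 0 at $i$ has $d_{i-1}\le0$.

Let $t$ be the first position where they differ, and name the words so that $y_t=1$ and $z_t=0$. Then

$$d_{t-1}(y)\ge0\ge d_{t-1}(z).\tag{2}$$

The two walks coincide up to time $t-1$, so $\lambda(y)\le\lambda(z)$.

After step $t$ we have $d_t(y)>d_t(z)$. Whenever $d_{i-1}(y)>d_{i-1}(z)$, the case $y_i=0$, $z_i=1$ is impossible, as it requires $d_{i-1}(y)\le0\le d_{i-1}(z)$. The strict inequality therefore persists, and by induction $y\ge z$ coordinatewise.

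Monotonicity now gives $\lambda(y)=\lambda(z)$, so equality holds throughout (2). Thus $t$ is a tie of $z$, and it lies outside $A(z)$. By $(*)$ and monotonicity, $\lambda(y)>\lambda(z)$, a contradiction. ∎

We also need the two constant words to cost nothing, and the overhead to be small for words close to them.

**Lemma 4.2.** *There are sets $Q(z)\subseteq\{1,\dots,m\}$ with $|Q(z)|\le w(z)+5v(z)$ such that any two distinct words $y,z$, not both constant, differ on $Q(y)\cup Q(z)$.*

*Proof.* There are three cases in the definition.

- If $w(z)=0$, let $Q(z)=\emptyset$.
- If $1\le w(z)<u^2$, take all $w(z)$ positions of the minority letter and $w(z)+1$ positions of the majority letter. This is possible since $m\ge2u^2$.
- If $w(z)\ge u^2$, take $A(z)$ together with $u^2$ positions of each letter.

The bound on $|Q(z)|$ holds in each case.

Let $y,z$ agree on $Q(y)\cup Q(z)$, where $w(y)\le w(z)$ and $w(z)\ge1$. If $w(z)\ge u^2$, then agreement on $Q(z)$ forces $w(y)\ge u^2$, and $y=z$ by Lemma 4.1.

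If $w(z)<u^2$, then $y$ contains the majority letter of $z$ more than $w(z)$ times. Since $w(y)\le w(z)$, it contains the other letter at most $w(z)$ times. It has that letter in all $w(z)$ positions where $z$ has it, so again $y=z$. ∎

We turn to the choice of columns. If $B$ is a linearly ordered set of $m$ columns, let $S[B=z]$ be the set of concepts in $S$ whose labels on $B$, read in order, spell $z$.

**Lemma 4.3.** *Let $P=\{x_1<\dots<x_{2^m-1}\}$ be an ordered set of columns, and let $z\in\{0,1\}^m$ have $m_0$ zeros and $m_1$ ones. There is a complete binary decision tree of depth $m$, querying columns of $P$, with the following property. On every root-to-leaf path with exactly $m_1$ answers equal to 1, the queried columns are distinct, and their answers read in the order of $P$ spell $z$.*

*Proof.* For $i\le m_0$ and $j\le m_1$, let $z^{i,j}$ be the subsequence of $z$ formed by its first $i$ zeros and its first $j$ ones. We claim that if $i+j<m$, then $z^{i,j}$ has a gap, possibly at an end, with two properties. Inserting 0 there gives $z^{i+1,j}$ provided $i<m_0$, and inserting 1 there gives $z^{i,j+1}$ provided $j<m_1$.

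Let $t$ be the first position of $z$ not used in $z^{i,j}$. By symmetry assume $z_t=1$. Then no later 1 is used, so $z^{i,j}=z_1\cdots z_{t-1}0^r$ for some $r\ge0$. The gap after the first $t-1$ letters has both properties.

We build the tree from the root. At a node reached by $i\le m_0$ zeros and $j\le m_1$ ones we maintain two conditions:

1. The columns queried so far have distinct indices, all divisible by $2^{m-i-j}$.
2. Their answers, read in the order of $P$, spell $z^{i,j}$.

If $i+j<m$, take the two indices bounding the gap from the claim, using $0$ and $2^m$ at the ends. Query the column whose index is their average. Both conditions pass to every child reached by at most $m_0$ zeros and at most $m_1$ ones. At all other nodes query any column of $P$. Since $z^{m_0,m_1}=z$, the lemma follows. ∎

**Lemma 4.4.** *Let $S$ be a nonempty subclass, and let $P$ and $z$ be as in Lemma 4.3. Suppose that $\sigma(x)\ge\alpha\ge0$ for all $x\in P$. Then each of the following inequalities holds for some $m$-element set $B\subseteq P$, not necessarily the same set for both:*

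$$I(S[B=z])\ge I(S)+\log\binom{m}{w(z)},\tag{3}$$

$$G(S[B=z])\ge G(S)+\alpha\big(w(z)-\sqrt m\big).\tag{4}$$

*Proof.* Associate with each node of the tree in Lemma 4.3 the subclass of $S$ consistent with the answers leading to it. Call a leaf *good* if its path has exactly $m_1$ ones. There are $\binom m{m_1}=\binom m{w(z)}$ good leaves. Their subclasses are disjoint, and each has the form $S[B=z]$. The one with the smallest value of $\mu$ satisfies (3).

For (4), descend from the root using independent fair coin flips as answers. Stop at the first time $\rho\le m$ when there have been $m_0$ zeros or $m_1$ ones. Let $Y_t$ be the number of ones minus the number of zeros after $t$ steps, and let $S_t$ be the subclass reached.

At time $\rho$ the more frequent answer has occurred at least $w(z)$ times, so $\rho+|Y_\rho|\ge2w(z)$. Since $Y_t^2-t$ is a martingale, $\mathbb E Y_\rho^2=\mathbb E\rho\le m$. Hence $\mathbb E\rho\ge2w(z)-\sqrt m$.

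Every stopping node has a good leaf at or below it. If some stopping node has an empty subclass, that leaf satisfies (4). Otherwise all values of $G$ up to time $\rho$ are finite, and by (1) each step raises $G$ by at least $\alpha/2$ in conditional expectation. Thus

$$\mathbb E\,G(S_\rho)\ge G(S)+\tfrac\alpha2\,\mathbb E\rho\ge G(S)+\alpha\big(w(z)-\sqrt m\big).$$

Some stopping node attains at least this value, and so does a good leaf at or below it. ∎

Ramsey's theorem [17] turns these separate choices into one set that works for all words. For (3), this is a finite relative of Ryll-Nardzewski's theorem [18] that a random sequence distributed like all its subsequences is exchangeable.

**Lemma 4.5.** *There is an integer $N\ge m$, depending only on $m$, such that the following holds for every nonempty subclass $S$. Any set of more than $N$ columns contains an ordered $m$-element set $B$ for which, with some $\alpha\in[0,1]$, all sizes in $B$ lie in $[\alpha,\alpha+1/m]$ and (3) and (4) hold for every $z\in\{0,1\}^m$.*

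*Proof.* By Ramsey's theorem there is an $R$ such that every colouring of the $m$-subsets of an $R$-element set with $2^{m+1}+1$ colours has a monochromatic set of $2^m-1$ elements. Put $N=mR$.

Among more than $N$ columns, some $R$ have their sizes in a common interval $[\alpha,\alpha+1/m]\subseteq[0,1]$. Order these columns arbitrarily. Colour an $m$-subset white if it satisfies (3) and (4) for all $z$. Otherwise colour it by a word $z$ together with one of the two inequalities that fails for $z$.

Let $P$ be a monochromatic set of $2^m-1$ columns. By Lemma 4.4 its colour must be white, so any $m$-subset of $P$ will do. ∎

*Proof of Theorem 3.1.* Put $u=\lceil2^{7/\varepsilon}\rceil$ and $m=u^3$, and take $N$ from Lemma 4.5. Apply that lemma to $N+1$ columns that are pairwise distinct on $S$, obtaining $B$ and $\alpha$.

Our family consists of the nonempty classes $S_z=S[B=z]$ with $z$ not constant. There is at least one, because the columns of $B$ are distinct on $S$. Let $Q_z\subseteq B$ be the set of columns in the positions $Q(z)$. Then $|Q_z|\le m\le N$. Property (a) follows from Lemma 4.2, since $Q$ is empty on the constant words.

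For (b), fix a member $S_z$ of the family. Write $w=w(z)$ and $v=v(z)\ge1$, and put $\Delta I=I(S_z)-I(S)$ and $\Delta G=G(S_z)-G(S)$. Since $v\le w\le m/2$ and $m/v\ge u$, inequality (3) gives

$$\Delta I\ge\log\binom mv\ge v\log u\ge\frac{7v}{\varepsilon}\ge1.$$

We also have $\Delta G\ge\alpha(w-v)$. If $v=w$, this only says that $\Delta G\ge0$. Otherwise $v=u^2\ge\sqrt m$, and it follows from (4). Therefore

$$\sigma(Q_z)\le\alpha|Q_z|+1\le\alpha w+5v+1\le\Delta G+7v\le\Delta G+\varepsilon\,\Delta I.\qquad∎$$

Together with Lemma 3.3, this completes the proof of Theorem 2.1.

## 5 Proving the corollaries

For the upper bounds it remains to supply learners. The following construction is the one used in [8], with sizes added.

**Lemma 5.1.** *Let $F$ be a real function on the nonempty subclasses of $C$ that does not decrease when the subclass shrinks. Suppose that (1) holds with $F$ in place of $G$ whenever both subclasses on the left are nonempty. Then some learner has $b(c)\le F(\{c\})-F(C)$ for all $c$.*

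*Proof.* Let $V$ be the set of concepts consistent with the history, and let $x$ be the next column. If $x$ is constant on $V$, predict its value. Otherwise the numbers $\delta_y=F(V[x=y])-F(V)$ are nonnegative and sum to at least $\sigma(x)$. Choose $p\in[0,1]$ with $\sigma(x)p\le\delta_0$ and $\sigma(x)(1-p)\le\delta_1$. The total loss is then always at most $F(V)-F(C)$, which is at most $F(\{c\})-F(C)$ for $c\in V$. ∎

The lower bounds use the edge count of [14].

**Observation 5.2.** If two concepts differ only in column $x$, then $x$ lies in the witness of at least one of them. Give such a hypercube edge the size $\sigma(x)$. In any finite subclass, the total size of the witnesses of a non-clashing teacher is then at least the total size of the edges.

*Proof of Corollary 2.2.* By [8] there is a learner with $b(c)\le\mathrm{RL}(C)$ for all $c$. Apply Theorem 2.1 with $\ell\equiv\log|C|$. For $C^j$, run one copy of this learner on each factor. This gives $\mathrm{NCTD}(C^j)\le j\,\mathrm{RL}(C)+g(j\log|C|)$, and the last term is $o(j)$. ∎

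*Proof of Corollary 2.3.* Since $\mu(S[x=0])\,\mu(S[x=1])\le\mu(S)^2/4$, Lemma 5.1 applies to $F=I/2$. It gives $b(c)\le\ell(c)/2$, a weighted form of a bound in [2]. Now apply Theorem 2.1. ∎

*Proof of Corollary 2.4.* Use the members of $C$ as experts, and answer repeated columns from memory. Over at most $n$ rounds, exponential weighting has loss at most $\sqrt{(n/2)\ln k}$ above that of the best expert [3, Theorem 2.2]. So $b(c)\le r+\sqrt{(n/2)\ln k}$ on $C_r$. Theorem 2.1 with $\ell\equiv n$ gives the upper bound.

For the lower bound, take a Hamming ball of radius $r$ in $C_r$, and let $D$ be the distance from its centre to a uniformly random member. The ball has $\mathbb E D$ edges per vertex, so $\mathrm{NCTD}(C_r)\ge\mathbb E D$ by Observation 5.2. The ratio

$$\frac{\Pr(r-D=i+1)}{\Pr(r-D=i)}=\frac{r-i}{n-r+i+1}$$

increases with $r$. Hence $\mathbb E(r-D)$ is largest for $r=\lfloor n/2\rfloor$. That ball contains at least half of the cube. With $Z$ binomial with parameters $n$ and $1/2$, we get $\mathbb E(r-D)\le\mathbb E|Z-n/2|\le\sqrt n/2$. ∎

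*Proof of Corollary 2.5.* For a subclass $V$, consider the decision trees that repeat no column along a path and in which every leaf is consistent with some concept of $V$. Let $\Phi(V)$ be the maximum, over these trees, of half the expected total size of the columns on a path chosen by fair coin flips.

Then $\Phi$ is monotone under inclusion and vanishes on single concepts. Joining optimal trees for $V[x=0]$ and $V[x=1]$ below the root $x$ shows that $F=-\Phi$ satisfies (1). By Lemma 5.1, some learner has $b(c)\le\Phi(C)$.

Let $\Omega$ be the piecewise linear function with $\Omega(i)=\sigma_1+\dots+\sigma_i$ for $i=0,\dots,n$. It is concave and nondecreasing, and a path of length $i$ has size at most $\Omega(i)$. The expected length of the path equals the entropy of the leaf reached, which is at most $\log k$. By Jensen's inequality, $\Phi(C)\le\Omega(\log k)/2\le(W+1)/2$. Theorem 2.1 with $\ell\equiv\log k$ gives the upper bound.

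The matrix $H_{n,k}$ contains the full cube on its first $\lfloor\log k\rfloor$ columns. The edges of this cube have total size $W/2$ per vertex, so Observation 5.2 gives the lower bound. ∎

## 6 Conclusion

We have shown that every mistake bound for a randomized online learner is also a bound on collusion-free teaching size, up to a term sublinear in the size of the concept. As a consequence, $H_{n,k}$ is a worst case for collusion-free teaching, up to $o(\log k)$, for every choice of example sizes in $[0,1]$.

The authors of [13] ask whether $m_q(M)$, the number of witnesses of cardinality $q$ realized by a matrix $M$, can be computed in FPT time with parameter $q$. We note that it cannot, unless $\mathrm{FPT}=\mathrm W[2]$. Let the rows of $M$ be the incidence vectors of distinct nonempty sets, and obtain $M'$ by adding a zero row. Then $m_q(M')-m_q(M)$ counts the $q$-element hitting sets, and deciding whether one exists is $\mathrm W[2]$-hard [5].

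The weak point of Theorem 2.1 is its error term. Because we use Ramsey's theorem, $g(t)/t$ tends to zero extremely slowly, and we do not know whether $g(t)=O(t^{1-\delta})$ is possible for some $\delta>0$. The error is also measured against $\log|C|$, which can be much larger than $\mathrm{RL}(C)$. Does every finite class satisfy $\mathrm{NCTD}(C)\le\mathrm{RL}(C)+o(\mathrm{RL}(C))$? Corollary 2.2 proves this when $\log|C|=O(\mathrm{RL}(C))$, and the general case remains open.

## References

[1] O. Ben-Zwi and G. Wolfovitz. A hat trick. *Fun with Algorithms*, 2010.

[2] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire and M. K. Warmuth. How to use expert advice. *J. ACM* 44, 1997.

[3] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[4] T. M. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.

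[5] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.

[6] T. Doliwa, G. Fan, H. U. Simon and S. Zilles. Recursive teaching dimension, VC-dimension and sample compression. *JMLR* 15, 2014.

[7] C. Ferri, D. Garigliotti, B. Håvardstun, J. Hernández-Orallo and J. A. Telle. When redundancy matters: Machine teaching of representations. arXiv:2401.12711, 2024.

[8] Y. Filmus, S. Hanneke, I. Mehalel and S. Moran. Optimal prediction using expert advice and randomized Littlestone dimension. *COLT*, 2023. arXiv:2302.13849.

[9] Z. Gao, C. Ries, H. U. Simon and S. Zilles. Preference-based teaching. *JMLR* 18, 2017.

[10] S. A. Goldman and M. J. Kearns. On the complexity of teaching. *J. Comput. Syst. Sci.* 50, 1995.

[11] S. A. Goldman and H. D. Mathias. Teaching a smarter learner. *J. Comput. Syst. Sci.* 52, 1996.

[12] S. Hanneke and A. Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478, 2026.

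[13] B. Håvardstun, J. Kratochvíl, J. Sunde and J. A. Telle. On a combinatorial problem arising in machine teaching. arXiv:2402.04907, 2024.

[14] D. Kirkpatrick, H. U. Simon and S. Zilles. Optimal collusion-free teaching. *ALT*, 2019. arXiv:1903.04012.

[15] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2, 1988.

[16] H. B. Mann. Nonparametric tests against trend. *Econometrica* 13, 1945.

[17] F. P. Ramsey. On a problem of formal logic. *Proc. London Math. Soc.* 30, 1930.

[18] C. Ryll-Nardzewski. On stationary sequences of random variables and the de Finetti's equivalence. *Colloq. Math.* 4, 1957.

[19] J. A. Telle, J. Hernández-Orallo and C. Ferri. The teaching size: computable teachers and learners for universal languages. *Machine Learning* 108, 2019.

[20] S. Zilles, S. Lange, R. Holte and M. Zinkevich. Models of cooperative teaching and learning. *JMLR* 12, 2011.
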